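# Parameterized Frequency-dependent Balanced Truncation of Real Dissipative Systems: The Optimal Worst-Case Low-Frequency Rate up to a Factor π

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameterized frequency-dependent balanced truncation (PFDBT), due to Du and Benner, reduces a linear system on a frequency band and has an *a priori* in-band error bound. In effect, it replaces the band by a disc through the band edges, selected by a parameter $\rho$. We ask how many states this replacement costs. We consider a low-frequency band $[-\varpi,\varpi]$ and the class of normalized real systems whose state matrix has its numerical range in a given compact convex set, lying at distance $\alpha>0$ to the left of the imaginary axis. First, we prove a sharp inequality between two condenser capacities. We deduce that, with $\rho=\varpi^2/\alpha$, the order at which PFDBT certifies a tolerance $\varepsilon$ for the whole class is at most $\pi+o(1)$ times the least order at which any method achieves it, as $\varepsilon\to0$. If the set is a real interval, the factor is 2. No other parameter chosen for the class lowers these constants. Examples show that the standard balanced truncation bound has no such guarantee, and that the capacity inequality fails for middle-frequency bands.

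## I. Introduction

### A. Problem Formulation

Model order reduction (MOR) replaces a large dynamical system by a small one with nearly the same response. Often the response matters only on a known band of frequencies. We consider real systems
$$G(s)=C(sI-A)^{-1}B+D$$
with $m$ inputs and $p$ outputs, and the low-frequency (LF) band $\Omega=\{\jmath\omega:|\omega|\le\varpi\}$.

The PFDBT method of Du and Benner [1] has one real parameter $\rho$. It amounts to balanced truncation with respect to the disc
$$\Delta_\rho=\{s:|s-\rho|\le R_\rho\},\qquad R_\rho=(\rho^2+\varpi^2)^{1/2},$$
of which $\Omega$ is a chord. The method returns a model of order $r$ and an error bound $\mathcal B_r(G,\rho)$. The bound holds on all of $\Delta_\rho$, so PFDBT solves a harder problem than the one posed. *How many states does it cost to replace the band by a disc?*

We measure the cost in the worst case over a class. A **pole region** is a compact convex set $K$ in the open left half-plane that is symmetric about the real axis and has more than one point. Put $-\alpha=\max_K\operatorname{Re}s$, and note that $-\alpha\in K$. Let $\mathcal S(K)$ consist of the real systems, of any order, with
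$$W(A)\subset K,\qquad \|B\|\,\|C\|\le1,$$
where $W(A)$ is the numerical range. Up to scaling, every dissipative system ($A+A^T<0$) belongs to such a class. Call $\rho$ **admissible** if $\Delta_\rho\cap K=\emptyset$. We compare two orders:

- $r_{\rm opt}(\varepsilon)$ is the least $r$ such that every $G\in\mathcal S(K)$ has a real approximant of order at most $r$ with error at most $\varepsilon$ on $\Omega$.
- $r_\rho(\varepsilon)$ is the least $r$ such that $\mathcal B_r(G,\rho)\le\varepsilon$ for every $G\in\mathcal S(K)$.

As in [1], reduced models are not required to be stable.

### B. Literature Review

Standard balanced truncation [3] has an error bound over the entire frequency axis [4], [5], [6]. Frequency-weighted [4] and frequency-limited [7] variants aim at better accuracy on a band, and the eigenvalue decay of frequency-limited Gramians is studied in [9]. In-band bounds were derived in [1], [2] from the generalized KYP lemma [8]. Balanced truncation on other domains is treated in [10].

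In [1], PFDBT is compared numerically with standard methods. A line search is recommended for $\rho$, and its optimal choice is left open. We know of no comparison of PFDBT with the best possible in-band approximation, and of no rule for $\rho$ with a proved guarantee.

It is classical that condenser capacity governs worst-case rates of rational approximation [11], [12]. Explicit estimates, and their use for bounding singular values, appear in [13], [14], [15]. These results give one rate for the band and another for each disc, but do not compare them. Capacities of segments and discs are compared in terms of hyperbolic diameter in [16]. In general their ratio is unbounded.

### C. Contributions and Structure

The contributions are the following.

1. We prove that $\operatorname{cap}(K,\Delta_{\rho_0})\le\pi\operatorname{cap}(K,\Omega)$ for every pole region, where $\rho_0=\varpi^2/\alpha$. For real intervals the constant is 2.
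2. We deduce that $\lim_{\varepsilon\to0}r_{\rho_0}(\varepsilon)/r_{\rm opt}(\varepsilon)\le\pi$, whatever the bandwidth, the pole region and the numbers of inputs and outputs. We also give explicit bounds at finite order.
3. We show that $\pi$ and 2 are sharp among parameters chosen for the class. If $\rho$ is tuned to each individual scalar system, the best constant is still at least $\pi/2$.

The main new ingredient is the capacity inequality. The passage from capacities to error bounds adapts the classical ideas cited above.

Section II proves the inequality and Section III applies it to PFDBT. Section IV contains the examples, and Section V concludes.

**Notation.** $\|\cdot\|$ is the spectral norm, and $\|G\|_F=\sup_{s\in F}\|G(s)\|$ for a set $F$. We put $q=\min(m,p)$. Order means McMillan degree, including poles at infinity. Complements are taken in the Riemann sphere.

## II. PFD Discs and a Capacity Inequality

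### A. Introduction of Condenser Capacity

Write $\mathcal E(U;X)=\iint_X|\nabla U|^2$, and omit $X$ when it is the whole sphere. For disjoint compact sets $E,F$, define
$$\operatorname{cap}(E,F)=\inf\mathcal E(U),\qquad \operatorname{mod}(E,F)=2\pi/\operatorname{cap}(E,F).$$
The infimum is over Lipschitz functions on the sphere with $U=1$ on $E$ and $U=0$ on $F$.

We use the following standard facts [17], [18].

- The infimum is unchanged if $U$ must be smooth and vanish near $F$.
- Capacity is conformally invariant, monotone, and subadditive in $E$.
- If $E,F$ are nondegenerate continua with connected complements, the ring between them is conformally equivalent to $1<|w|<e^{\operatorname{mod}(E,F)}$.
- Suppose a one-to-one map keeps one conformal coordinate and changes the other with derivative between $1/c$ and $c$ in modulus. Then composition with it multiplies energy by at most $c$.

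**Lemma 2.1 (Gonchar [11]).** For two such continua, let $Z_k=\inf\,(\sup_E|\phi|/\inf_F|\phi|)$, taken over rational functions $\phi$ of degree at most $k$. Then $Z_k^{1/k}\to e^{-\operatorname{mod}(E,F)}$.

**Lemma 2.2 (Crouzeix and Palencia [19]).** If $\phi$ is holomorphic near $W(A)$, then $\|\phi(A)\|\le(1+\sqrt2)\sup_{W(A)}|\phi|$.

### B. Comparison of the Band with a PFD Disc (LF Case)

On the complement of $\Omega$ we use the conformal coordinate
$$u+\jmath v=\log\frac{\varpi-\jmath s}{\varpi+\jmath s},\qquad 0<v<2\pi.$$
The open left half-plane is $v<\pi$, and the real axis is $u=0$. Put $\theta=\arctan(\alpha/\varpi)$, so that $\rho_0=\varpi\cot\theta$.

**Proposition 2.3.** The following statements hold.

a) For $0<\vartheta<\pi$, the complement of $\Delta_{\varpi\cot\vartheta}$ is the strip $\vartheta<v<\vartheta+\pi$.

b) The half-plane $\operatorname{Re}s\le-\alpha$ lies in $2\theta\le v<\pi$, and $v=2\theta$ at $s=-\alpha$.

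c) On $\theta<v<\theta+\pi$, the reflection $\iota:v\mapsto2\theta+\pi-v$ is the inversion in a circle centred at $-\alpha$. Points with $v>\theta+\pi/2$ lie outside that circle.

**Proof.** The number $e^{\jmath v}$ is a positive multiple of $\varpi^2-|s|^2-2\jmath\varpi\operatorname{Re}s$. Hence $\sin(v-\vartheta)$ is a positive multiple of $|s|^2-2\varpi\cot\vartheta\operatorname{Re}s-\varpi^2$, which gives a). The leftmost point of this disc is $-\varpi\tan(\vartheta/2)$, so $\vartheta=2\theta$ gives b). For $\vartheta=\theta+\pi/2$ the centre is $-\alpha$. This gives c), since Möbius maps preserve symmetry in circles. ∎

When $\alpha/\varpi$ is small we need a finer tool. It is a two-sided form of the Helmholtz–Maxwell map for the edge of a plate capacitor. For $0<a\le\pi/6$, put
$$\kappa=\frac\pi a,\qquad \mu=1-\frac{\tanh a}{a},\qquad f(\zeta)=(1-\mu)\zeta+\mu\frac{\sin\kappa\zeta}{\sinh\kappa}.$$
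Then $f(\jmath t)=\jmath y(t)$, where
$$y(t)=(1-\mu)t+\mu\frac{\sinh\kappa t}{\sinh\kappa}.$$
For $0\le t\le1$, define $\beta(t)=2\arctan y(t)$ and $\gamma(t)=\pi t-\beta(t)$.

**Lemma 2.4.** Let $Q=\{x+\jmath t:0\le x\le a,\ |t|\le1\}$.

a) The map $f$ is injective on $Q$, and $\operatorname{Re}f\ge0$ there. It maps the side $x=a$ into the segment $\tanh a+\jmath[-\operatorname{sech}a,\operatorname{sech}a]$.

b) We have $1\le\beta'\le2$. In particular, $\beta$ and $\gamma$ increase from $0$ to $\pi/2$.

c) For $0<t\le1$, the ratio $\Lambda=\dfrac{\gamma'\sin\beta}{\beta'\sin\gamma}$ satisfies $\dfrac1{\pi-1}\le\Lambda\le\pi-1$.

**Proof.** Since $0<\mu\le a^2/3$, we have
$$\kappa\ge6,\qquad \mu<0.092,\qquad \mu\kappa\coth\kappa<0.55.$$

a) On $Q$ we have $|f'-(1-\mu)|\le\mu\kappa\coth\kappa$, so $\operatorname{Re}f'>0$. As $Q$ is convex, $f$ is injective. Also $\operatorname{Re}f$ vanishes at $x=0$ and increases with $x$.

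On the side $x=a$, the real part is $\tanh a$, and the imaginary part increases from $-(1-2\mu)$ to $1-2\mu$. The inequality $1-2\mu\le\operatorname{sech}a$ is equivalent to $2\tanh(a/2)\le a$, which holds.

b) The function $y$ is convex on $[0,1]$, with $y(0)=0$ and $y(1)=1$. Thus
$$(1-\mu)t\le y\le t,\qquad y\le ty',\qquad \beta'=\frac{2y'}{1+y^2}.\tag{1}$$
The power series of $\cosh$ gives $\cosh\kappa t\le1+t^2(\cosh\kappa-1)\le1+t^2\sinh\kappa$. Hence
$$y'\le1+\mu\kappa t^2\le1+(1-\mu)^2t^2\le1+y^2,$$
and $\beta'\le2$.

For $\beta'\ge1$ it suffices to show $y'\ge(1+t)/2$. If $t\le1-2\mu$, this follows from $y'\ge1-\mu$. Otherwise
$$\frac{\kappa\cosh\kappa t}{\sinh\kappa}\ge\kappa e^{-\kappa(1-t)}\ge6e^{-1.1}>1,$$
and so $y'\ge1$.

c) First we show that
$$2\arctan t+\arcsin t\le\pi t,\qquad 0\le t\le1.\tag{2}$$
Equality holds at both ends. The derivative of the right side minus the left side is $\pi-2/(1+t^2)-(1-t^2)^{-1/2}$. It is concave in $t^2$ and equals $\pi-3>0$ at $t=0$. It therefore changes sign only once, from positive to negative, which proves (2).

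By (1) and (2), $\arcsin t\le\gamma\le\pi/2$, so $\sin\gamma\ge t$. Also $\sin\beta/\beta'=y/y'\le t$. Therefore $\Lambda\le\gamma'\le\pi-1$.

For the other bound, concavity of $\arctan$ gives $\beta\ge\frac\pi2y\ge\frac\pi2(1-\mu)t$. Hence $\gamma\le\frac{1+\mu}{1-\mu}\beta\le1.203\,\beta$. Since $\sin x$ increases and $\sin x/x$ decreases on $(0,\pi/2]$, we get $\sin\gamma\le1.203\sin\beta$. Thus
$$\frac1\Lambda\le\frac{2\cdot1.203}{\pi-2}<2.11<\pi-1.\qquad∎$$

**Theorem 2.5 (Capacity inequality).** Let $K\subset\{\operatorname{Re}s\le-\alpha\}$ be compact and star-shaped about $-\alpha$, where $\alpha>0$. Let $\rho_0=\varpi^2/\alpha$. Then
$$\operatorname{cap}(K,\Delta_{\rho_0})\le\pi\operatorname{cap}(K,\Omega).$$
If $K$ is a real interval, $\pi$ may be replaced by 2.

**Proof.** Let $U$ be smooth, equal to 1 on $K$, and zero near $\Omega$. We construct continuous, piecewise smooth maps $\Phi$ on the closed exterior of $\Delta_{\rho_0}$ such that
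$$\Phi(K)\subset K,\qquad \Phi(\partial\Delta_{\rho_0})\subset\Omega.\tag{3}$$
Then $U\circ\Phi$ vanishes near $\partial\Delta_{\rho_0}$, and its extension by zero is a test function for $(K,\Delta_{\rho_0})$. It suffices to find such a map with $\mathcal E(U\circ\Phi)\le\pi\mathcal E(U)$.

*Case 1: $\theta\ge1/2$.* Let $\mathcal E_-$ and $\mathcal E_+$ be the energies of $U$ in $v<\pi$ and $v>\pi$. Let $\Phi_1$ keep $u$ and act on $v$ by the increasing affine maps
$$[\theta,2\theta]\to[0,2\theta],\qquad[2\theta,\pi]\to[2\theta,\pi],\qquad[\pi,\pi+\theta]\to[\pi,2\pi].$$
By Proposition 2.3 b), $\Phi_1$ fixes $K$. So it satisfies (3), and
$$\mathcal E(U\circ\Phi_1)\le2\mathcal E_-+\frac\pi\theta\mathcal E_+.$$

Let $\Phi_2$ equal $\Phi_1$ for $v\le\theta+\pi/2$, and $\Phi_1\circ\iota$ for $v\ge\theta+\pi/2$. On the second part, $\iota$ moves points radially towards $-\alpha$, so it sends points of $K$ into $K$. Thus $\Phi_2$ also satisfies (3). Since $\theta+\pi/2<\pi$, each of its two halves contributes at most $2\mathcal E_-$.

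The smaller of the two energies is at most their mean, which is at most
$$3\mathcal E_-+\frac\pi{2\theta}\mathcal E_+\le\pi\mathcal E(U).$$

*Case 2: $\theta<1/2$.* Define $a$ by $\sinh a=\alpha/\varpi$. Then $a<\pi/6$, because $\tan\frac12<0.547<\sinh\frac\pi6$. We work in the variable $z=(s+\alpha)/\sqrt{\alpha^2+\varpi^2}$, in which:

- $K$ lies in $\operatorname{Re}z\le0$ and is star-shaped about $0$;
- $\Omega$ is the segment in Lemma 2.4 a);
- $\Delta_{\rho_0}$ is the disc with diameter $[\tanh\frac a2,\coth\frac a2]$.

The ring between the imaginary $z$-axis and this disc is parametrized conformally by
$$z=\tanh\frac{x+\jmath b}2,\qquad 0\le x\le a,\quad|b|\le\pi.$$
Define an odd Lipschitz function $T$ on $[-\pi,\pi]$ by
$$T(\beta(t))=T(\pi-\gamma(t))=t,\qquad0\le t\le1.$$
On $[0,\pi]$ it rises from 0 to 1 and returns to 0. Put
$$\Phi(z)=\begin{cases}f\big(x+\jmath T(b)\big)&\text{on the ring},\\[1mm] \dfrac z{|z|}\,y\big(T(2\arctan|z|)\big)&\text{for }\operatorname{Re}z\le0,\end{cases}$$
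with $\Phi(0)=\Phi(\infty)=0$. The two formulas agree at $z=\jmath\tan(b/2)$.

On the left half of the unit disc, $\Phi$ is the identity. On the rest of the left half-plane, it keeps the argument and satisfies $|\Phi(z)|\le1\le|z|$. Hence $\Phi(K)\subset K$. The second condition in (3) follows from Lemma 2.4 a).

On the ring, put $V=U\circ f$. The map $(x,b)\mapsto(x,T(b))$ covers $Q$ twice, with $|db/dt|$ equal to $\beta'(|t|)$ and $\gamma'(|t|)$. The energy of $U\circ\Phi$ on the ring is therefore
$$\iint_Q\Big[(\beta'+\gamma')V_x^2+\Big(\frac1{\beta'}+\frac1{\gamma'}\Big)V_t^2\Big]dx\,dt.$$
Here $\beta'+\gamma'=\pi$, and $\beta',\gamma'\ge1$ by Lemma 2.4 b). So this energy is at most $\pi\mathcal E(V;Q)$. By Lemma 2.4 a), it is at most $\pi\mathcal E(U;\operatorname{Re}z>0)$.

In the left half-plane, the part $|z|\le1$ contributes at most $\mathcal E(U;\operatorname{Re}z<0)$. The part $|z|\ge1$ is mapped one-to-one onto the left half of the unit disc, with $|z|=\cot(\gamma/2)$ and $|\Phi|=\tan(\beta/2)$. In logarithmic polar coordinates the angle is kept, and
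$$\left|\frac{d\log|z|}{d\log|\Phi|}\right|=\Lambda.$$
By Lemma 2.4 c), this part contributes at most $(\pi-1)\mathcal E(U;\operatorname{Re}z<0)$. The three contributions add up to at most $\pi\mathcal E(U)$.

*Real intervals.* Now $K=\{u=0,\ 2\theta\le v\le v_1\}$ with $v_1<\pi$. The conformal map $u+\jmath v\mapsto2u+2\jmath(v-\theta)$ takes the complement of $\Delta_{\rho_0}$ onto that of $\Omega$. It takes $K$ onto $K\cup K'$, where $K'$ is the mirror image of $K$ in the line $v=v_1$.

Both sets are geodesic segments for the hyperbolic metric of $0<v<2\pi$, whose density is $1/(2\sin(v/2))$. Since $\sin\frac{v_1+x}2\ge\sin\frac{v_1-x}2$ for $0\le x\le v_1$, the segment $K'$ is no longer than $K$. An automorphism of the strip therefore moves $K'$ into $K$. By monotonicity and subadditivity,
$$\operatorname{cap}(K,\Delta_{\rho_0})=\operatorname{cap}(K\cup K',\Omega)\le2\operatorname{cap}(K,\Omega).\qquad∎$$

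## III. The Worst-Case Order of PFDBT

### A. Review of PFDBT

Suppose that $A$ has no eigenvalue in $\Delta_\rho$, and put $N=(\rho I-A)^{-1}$. The upper type mapped system of [1] is the stable discrete-time system
$$\hat G:\ \big(R_\rho N,\ NB,\ CN,\ G(\rho)/R_\rho\big).$$
It satisfies $R_\rho\hat G(z)=G(\rho-R_\rho/z)$, and $|z|\ge1$ corresponds to $s\in\Delta_\rho$.

Let $\sigma_i(G,\rho)$ be the Hankel singular values of $R_\rho\hat G$, extended by zeros. PFDBT applies balanced truncation to $\hat G$ and undoes the substitution. By the discrete-time error bound [6] and the maximum principle,
$$\|G-G_r\|_\Omega\le\|G-G_r\|_{\Delta_\rho}\le\mathcal B_r(G,\rho):=2\sum_{i>r}\sigma_i(G,\rho).\tag{4}$$
The right side is the LF bound of [1].

**Algorithm 1: PFDBT with an explicit parameter (LF case)**

*Input:* a system $G$, the band edge $\varpi$, an order $r$, and $\alpha>0$ with $A+A^T\le-2\alpha I$.

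1. Set $\rho=\varpi^2/\alpha$ and form $\hat G$.
2. Compute the discrete-time balanced truncation $\hat G_r$.

*Output:* $G_r(s)=R_\rho\hat G_r\big(R_\rho/(\rho-s)\big)$.

### B. Upper and Lower Bounds (LF Case)

Fix a pole region $K$. Put $M=\operatorname{mod}(K,\Omega)$. For admissible $\rho$, put $M_\rho=\operatorname{mod}(K,\Delta_\rho)$ and $d_\rho=\operatorname{dist}(K,\Delta_\rho)$. Let $\ell$ be the perimeter of $K$, which is twice the length if $K$ is a segment.

The next two lemmas are versions of classical estimates (compare [12], [13], [15]) in the form that we need.

**Lemma 3.1.** For $G\in\mathcal S(K)$, admissible $\rho$ and integers $k\ge0$,
$$\mathcal B_{kq}(G,\rho)\le\frac{27q}{d_\rho}\Big(1+\frac1{M_\rho}\Big)(2+kM_\rho)e^{-kM_\rho}.$$

**Proof.** Write $L=M_\rho$. The map $\chi(s)=R_\rho/(\rho-s)$ takes the complement of $\Delta_\rho$ onto the unit disc $\mathbb D$. We first find a Blaschke product $b_k$ of degree $k$ with
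$$|b_k|\le2e(1+kL)e^{-kL}\quad\text{on }\chi(K).\tag{5}$$
If $1+2kL\ge e^{kL}$, any Blaschke product of degree $k$ will do. Assume otherwise.

Let $\psi$ map $1<|w|<e^L$ conformally onto $\mathbb D\setminus\chi(K)$, with the outer boundaries corresponding. For $\lambda\in\chi(K)$, the function
$$h(w)=-\log\left|\frac{\psi(w)-\lambda}{1-\bar\lambda\psi(w)}\right|$$
is positive and harmonic, and vanishes on the outer circle. The image of $|w|=e^x$ winds once around $\lambda$, so the mean of $h$ on that circle is $L-x$.

For $n\ne0$, the $n$th Fourier coefficient of $h$ on that circle has the form $c_n\sinh(|n|(L-x))$. By positivity its modulus is at most $L-x$. Letting $x\to0$ gives $|c_n|\le L/\sinh(|n|L)$. Hence the coefficient has modulus at most $Le^{-|n|x}$.

Summing over $k$ equally spaced points $w_i$ of the circle leaves only indices divisible by $k$, so
$$\sum_ih(w_i)\ge k(L-x)-\frac{2kL}{e^{kx}-1}.$$
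Choose $e^{kx}=1+2kL$, and let $b_k$ have the zeros $\psi(w_i)$. Then $|b_k(\lambda)|\le e(1+2kL)e^{-kL}$, which gives (5).

By transposition we may assume $q=m$. The Hankel operator of $R_\rho\hat G$ acts on $H^2(\mathbb C^m)$ through the state
$$\sum_iu_iz^i\ \longmapsto\ \sum_i\chi(A)^iNBu_i.$$
Multiplication by $b_k$ is an isometry whose range has codimension $kq$. Composing the Hankel operator with it replaces $B$ by $b_k(\chi(A))B$. A Hankel norm is at most the supremum norm of its symbol, so the min-max principle gives
$$\sigma_{kq+1}\le\sup_{s\in\Delta_\rho}\|C(sI-A)^{-1}b_k(\chi(A))B\|\le\frac{2e(1+\sqrt2)}{d_\rho}(1+kL)e^{-kL}.$$
The second inequality uses (5), Lemma 2.2 and $\|(sI-A)^{-1}\|\le1/\operatorname{dist}(s,W(A))$.

Finally, $\mathcal B_{kq}\le2q\sum_{n\ge k}\sigma_{nq+1}$. Comparison with an integral gives
$$\sum_{n\ge k}(1+nL)e^{-nL}\le(1+1/L)(2+kL)e^{-kL},$$
and $4e(1+\sqrt2)<27$. ∎

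**Lemma 3.2.** Let $F$ be $\Omega$ or an admissible disc $\Delta_\rho$, and let $L=\operatorname{mod}(K,F)$. For $k\ge1$,
$$\sup_{G\in\mathcal S(K)}\ \inf_{\operatorname{order}H<kq}\|G-H\|_F\ge\frac{2\pi}\ell e^{-kL}.$$

**Proof.** By padding with zeros we may assume $m=p=q$. Let $\varphi$ map the ring between $K$ and $F$ conformally onto $1<|w|<e^L$, with $|\varphi|=1$ on $\partial K$. By symmetry we may take $\varphi(\bar s)=\overline{\varphi(s)}$. The map extends continuously to $\partial K$, or to each side of $K$ if $K$ is a segment. Define
$$g(s)=\frac1{2\pi\jmath}\oint_{\partial K}\frac{\varphi(\lambda)^{-k}}{s-\lambda}\,d\lambda.$$
By Cauchy's formula, $h=\varphi^{-k}-g$ extends holomorphically to the whole complement of $F$.

Suppose that $H$ is rational and $\|gI-H\|_F<e^{-kL}$. On a level curve $\Gamma$ of $|\varphi|$ close to $F$, we then have $\|\varphi^k(H-gI)\|<1$. Hence
$$\det(H+hI)=\varphi^{-kq}\det\big(I+\varphi^k(H-gI)\big)$$
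has winding number $-kq$ along $\Gamma$, oriented as the boundary of the side containing $K$. It therefore has at least $kq$ poles on that side.

The order of a pole of a determinant is at most the local McMillan degree, which is unchanged by adding the holomorphic function $hI$. So $H$ has order at least $kq$.

It remains to approximate $gI$ within the class. Uniformly on $F$, the function $g$ is a limit of conjugation-symmetric Riemann sums $\sum_ic_i/(s-\lambda_i)$, with $\lambda_i\in\partial K$ and $\sum_i|c_i|\le\ell/(2\pi)$. Such a sum has a diagonal realization with $\|B\|\|C\|=\sum_i|c_i|$. This realization is unitarily equivalent to a real one, and its numerical range lies in $K$ by convexity. Taking $q$ copies shows that $(2\pi/\ell)gI$ is a uniform limit on $F$ of members of $\mathcal S(K)$. ∎

**Theorem 3.3 (Worst-case optimality up to π).** Let $K$ be a pole region. Then $\rho_0=\varpi^2/\alpha$ is admissible, and the following statements hold.

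a) For every $G\in\mathcal S(K)$ and $k\ge0$, Algorithm 1 gives
$$\|G-G_{kq}\|_\Omega\le\mathcal B_{kq}(G,\rho_0)\le\frac{54q}\alpha\Big(1+\frac\pi M\Big)\Big(2+\frac{kM}\pi\Big)e^{-kM/\pi}.$$

b) For $k\ge1$, every method producing models of order less than $kq$ has worst-case in-band error at least $(2\pi/\ell)e^{-kM}$ on $\mathcal S(K)$.

c) For every admissible $\rho$,
$$\lim_{\varepsilon\to0}\frac{r_\rho(\varepsilon)}{r_{\rm opt}(\varepsilon)}=\frac M{M_\rho}.$$
For $\rho=\rho_0$ this limit is at most $\pi$. It is at most 2 if $K$ is also a real interval.

**Proof.** The leftmost point of $\Delta_{\rho_0}$ is $-\varpi^2/(\rho_0+R_{\rho_0})>-\alpha/2$. Thus $\rho_0$ is admissible and $d_{\rho_0}\ge\alpha/2$. A pole region is star-shaped about $-\alpha$, so Theorem 2.5 gives $M_{\rho_0}\ge M/\pi$.

a) This follows from Lemma 3.1, whose bound decreases in $M_\rho$.

b) This is Lemma 3.2 with $F=\Omega$.

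c) Lemma 3.1 bounds $r_\rho$ from above. Lemma 3.2 with $F=\Delta_\rho$, together with (4), bounds it from below. They give
$$r_\rho(\varepsilon)\sim q\log(1/\varepsilon)/M_\rho.$$
By b), $r_{\rm opt}(\varepsilon)\ge(1-o(1))\,q\log(1/\varepsilon)/M$.

For the reverse inequality, take $\phi_k$ nearly extremal for $(K,\Omega)$ in Lemma 2.1. Put $\phi(s)=\phi_k(s)\overline{\phi_k(\bar s)}$ and
$$H(s)=G(s)-C(sI-A)^{-1}\phi(A)B/\phi(s).$$
Write $\phi=P_1/P_2$ with real polynomials of degree at most $2k$. Since $s-\lambda$ divides $P_1(s)P_2(\lambda)-P_1(\lambda)P_2(s)$, the matrix $P_1H$ is a polynomial of degree at most $2k$. Thus $H$ is real and has order at most $2kq$. By Lemmas 2.1 and 2.2,
$$\|G-H\|_\Omega\le\frac{1+\sqrt2}\alpha\,\frac{\sup_K|\phi|}{\inf_\Omega|\phi|}\le e^{-2k(M-o(1))},$$
uniformly in $G$. Hence $r_{\rm opt}(\varepsilon)\sim q\log(1/\varepsilon)/M$. The bounds $\pi$ and 2 now follow from Theorem 2.5. ∎

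**Remark 3.4.** The rule $\rho_0=\varpi^2/\alpha$ uses only the rightmost point of $K$. For $K=W(A)$, this point is the largest eigenvalue of $(A+A^T)/2$. The optimality statement concerns the worst case over $\mathcal S(K)$. We do not claim that PFDBT is within a factor $\pi$ of the best order for each individual system.

**Remark 3.5 (HF case).** The substitution $s\mapsto\varpi^2/s$ takes $\Omega$ to the high-frequency (HF) band $|\omega|\ge\varpi$. It takes $\Delta_\rho$ to $|s+\rho|\ge R_\rho$, the region underlying the upper type HF mapping of [1]. Hankel singular values are invariant under Möbius changes of variable, so the HF bound for $G$ is the LF bound for $\tilde G(s)=G(\varpi^2/s)$. Theorem 3.3 therefore holds in the HF case for the class defined by $\tilde G\in\mathcal S(K)$. The state, input and output matrices of $\tilde G$ are $\varpi^2A^{-1}$, $\varpi A^{-1}B$ and $-\varpi CA^{-1}$.

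## IV. Illustrating Examples

The following four examples are analytical. In all of them the band has half-width $\varpi=1$.

**Example 4.1 (The constant π is sharp).** For $a,\eta>0$, put
$$\varphi(s)=e^\eta\,\frac{e^a+s}{e^{-a}-s},\qquad K=\{|\varphi|\le1\},\qquad L=a+\eta.$$
Then $K$ is a disc centred on the real axis and contained in $\operatorname{Re}s<-\sinh a$. The band edges satisfy $\varphi(\pm\jmath)=\pm\jmath e^L$.

For admissible $\rho$, the image of $\partial\Delta_\rho$ is a circle through these two points that surrounds the unit disc. Let $c$ be its centre, which is real. Its radius is $R=(c^2+e^{2L})^{1/2}$. The formula for the modulus between nested circles gives
$$\cosh M_\rho=\frac{R^2+1-c^2}{2R}=\frac{e^{2L}+1}{2R}\le\cosh L.$$
So $M_\rho\le L$ for every admissible $\rho$, with equality when $c=0$.

To estimate $M$, use the test function $1-\psi_1(\operatorname{Re}s)\psi_2(\operatorname{Im}s)$. Here $\psi_1$ is the tent function on $[-a,\sqrt a]$ with peak $\psi_1(0)=1$. The function $\psi_2$ equals 1 on $[-1,1]$ and falls linearly to zero at $\pm(1+\sqrt a)$. This gives
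$$\operatorname{cap}(K,\Omega)\le\Big(\frac1a+\frac1{\sqrt a}\Big)(2+2\sqrt a)+\frac{2(a+\sqrt a)}{\sqrt a}=\frac2a\big(1+O(\sqrt a)\big).$$
With $\eta=a^2$ we obtain
$$\inf_\rho\frac M{M_\rho}=\frac ML\ge\pi-O(\sqrt a)\qquad(a\to0).$$
By Theorem 3.3 c), no rule that chooses $\rho$ from $K$ and $\varpi$ achieves a constant below $\pi$.

**Example 4.2 (Actual errors, line search and standard truncation).** Keep this $K$, with centre $c_K$ and radius $R_K$. Let $\phi$ be a real Möbius map of $K$ onto the closed unit disc. In the variable $(s-c_K)/R_K$, the function $\phi^{-k}$ is a stable discrete-time all-pass system. It has a realization with an orthogonal system matrix, and so $\phi^{-k}/R_K\in\mathcal S(K)$.

a) *The loss also occurs in the actual error.* Let $m=p=q\ge2$, and fix an admissible $\rho$. Choose $\phi$ so that $|\phi|=e^{M_\rho}$ on $\partial\Delta_\rho$. Then $g=\phi^{-k}/R_K$ has $k$ singular values, all equal to $e^{-kM_\rho}/R_K$. Consider
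$$G=\operatorname{diag}\Big(g,\dots,g,\ \frac{\delta e^{-kM_\rho}}{s-c_K}\Big).$$
For small $\delta>0$, independent of $k$, this system lies in $\mathcal S(K)$ and its last channel has the strictly smallest singular value.

At every order $r\le(q-1)k$, PFDBT replaces that channel by a constant. The in-band error is then at least a fixed multiple of $e^{-kM_\rho}$. So the order needed for actual error $\varepsilon$ is asymptotically at least $(1-1/q)M/M_\rho$ times $r_{\rm opt}(\varepsilon)$. No constant below $\pi$ holds for all $q$, even for the actual error.

b) *A line search cannot remove the loss in the bound.* Let $m=p=1$, $n=2r+1$ and $G=\varphi^{-n}/R_K$. Take any $\rho$ for which $\Delta_\rho$ avoids the pole of $G$. One arc of $\partial\Delta_\rho$ between the band edges lies in $|\varphi|\le e^L$, and $\arg\varphi$ changes by $\pm\pi$ along it. At $n+1$ successive points of this arc, $\jmath^nG$ is real with alternating signs and has modulus at least $e^{-nL}/R_K$.

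If $H$ approximated $G$ on the arc with smaller error, then $\operatorname{Re}(\jmath^nH)$ would change sign at least $n$ times. For $H$ of order at most $r$, it changes sign at most $2r$ times on a circle. By (4),
$$\mathcal B_r(G,\rho)\ge e^{-(2r+1)L}/R_K\quad\text{for all such }\rho.$$
Thus, even if $\rho$ is tuned to each system and order, the worst-case certified order is asymptotically at least $M/(2L)$ times $r_{\rm opt}$. This factor tends to $\pi/2$ when $\eta=a^2$ and $a\to0$.

c) *The standard bound has no finite constant.* Let $m=p=1$, and let $M_\infty$ be the modulus between $K$ and the closed right half-plane. As in a), the class contains systems with $k$ ordinary Hankel singular values equal to $e^{-kM_\infty}/R_K$. So the order certified by standard balanced truncation is asymptotically at least $M/M_\infty$ times $r_{\rm opt}$.

Fix $a$ and let $\eta\to0$. Then $\varphi(\infty)=-e^\eta$ approaches the unit circle, so $M_\infty\to0$. Meanwhile $M\ge L>a$, so the ratio is unbounded.

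**Example 4.3 (The constant 2 is sharp).** Let $K=[-1/\alpha,-\alpha]$ with $\alpha\to0$. This is the segment $u=0$, $2\theta\le v\le\pi-2\theta$. Its hyperbolic length in the complement of $\Omega$ is $\log(1/\theta)+O(1)$.

The admissible parameters are $\rho=\cot\vartheta$ with $0<\vartheta<2\theta$. In the complement of $\Delta_\rho$, the length of $K$ is
$$\int_{2\theta}^{\pi-2\theta}\frac{dv}{\sin(v-\vartheta)}\ge\int_{2\theta}^{\pi-4\theta}\frac{dx}{\sin x}=2\log(1/\theta)+O(1).$$
By the formula for the Grötzsch ring [16], [18], a geodesic segment of length $t$ has capacity asymptotic to $4t/\pi$ as $t\to\infty$. With Theorem 2.5, this gives $\inf_\rho M/M_\rho\to2$.

**Example 4.4 (Failure in the middle-frequency case).** Consider the band $\Omega_m=\jmath[1,3]$. The corresponding discs of [1] are $\Delta_\rho+2\jmath$. For $0<\delta\le1/4$, take the pole region
$$K=-\delta^2+\jmath[-1-\delta,\,1+\delta].$$
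If a disc avoids the upper end of $K$, then $2\rho\delta^2>2\delta-\delta^2-\delta^4$, and so $\rho\ge1/(2\delta)$. The disc then contains the points $6\delta x+\jmath(1-x)$ for $0<x<1$. The Cauchy–Schwarz inequality on horizontal segments gives
$$\operatorname{cap}(K,\Delta_\rho+2\jmath)\ge\int_0^1\frac{dx}{\delta^2+6\delta x}=\frac{\log(1+6/\delta)}{6\delta}.$$

For the band, let $d_1$ and $d_2$ be the distances from $s$ to $\Omega_m$ and $K$. Use the test function $d_1/(d_1+d_2)$, multiplied by a fixed compactly supported cutoff that equals 1 on $|s|\le4$. Its gradient has modulus at most $1/(d_1+d_2)+O(1)$, and
$$d_1+d_2\ge\max\big\{\delta^2,\ |\operatorname{Re}s|,\ \operatorname{dist}(\operatorname{Im}s,[1,1+\delta])\big\}.$$
The strip $1\le\operatorname{Im}s\le1+\delta$ contributes energy $O(1/\delta)$, and the rest contributes $O(\log(1/\delta))$. So $\operatorname{cap}(K,\Omega_m)=O(1/\delta)$.

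The ratio of the two capacities thus tends to infinity as $\delta\to0$, uniformly in $\rho$. Theorem 2.5 has no middle-frequency counterpart with any constant.

## V. Conclusions and Future Work

We have determined what PFDBT pays for replacing a low-frequency band by a disc. For real systems with numerical range in a pole region, the parameter $\rho=\varpi^2/\alpha$ asymptotically needs at most $\pi$ times the optimal worst-case order. The factor is 2 for real intervals. Both constants are sharp among parameters chosen for the class.

Two questions remain open. When $\rho$ is tuned to each scalar system, we have only shown that the best constant lies between $\pi/2$ and $\pi$. For middle-frequency bands one disc does not give a uniform constant, and it would be useful to know whether a fixed number of discs does.
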